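\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assmp}{Assumption}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Is the Market Price of Risk Independent of Wealth?\\
Constrained Mean-Variance Selection in Factor Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With deterministic coefficients, Li and Xu removed cone constraints from
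mean-variance selection with bankruptcy prohibition by one change of drift, the
same for every initial wealth and every target. We ask when such a
wealth-independent price of risk exists if the coefficients depend on a smooth,
nondegenerate, time-homogeneous factor diffusion. Its existence forces an
explicit sequence of differential identities. For bounded, uniformly
nondegenerate analytic models whose binding constraints never change, the
identities are also sufficient, provided that the active portfolios may be sold
short. With at most three factors or at most two active assets, we reduce the
identities to three local normal forms. In the analytic class it follows that,
with at most two factors or at most two active assets, a wealth-independent price
of risk exists only if the whole path of the Sharpe ratio can be hedged. This
threshold is sharp. We construct a no-shorting market in the same class, with
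three factors and three active stocks, whose Sharpe ratio carries unhedgeable
risk. All efficient investors in it share one price of risk, and their wealth is
explicit.
\\[12pt]
\noindent\textit{Keywords:} mean-variance portfolio selection, bankruptcy
prohibition, cone constraints, random coefficients, unspanned risk
\end{abstract}

\section{Introduction}
\noindent
The mean-variance problem of Markowitz \cite{M} has been solved in continuous
time under several kinds of constraints. Li, Zhou and Lim \cite{LZL} treated
no-shorting, and Bielecki, Jin, Pliska and Zhou \cite{BJPZ} treated bankruptcy
prohibition. Li and Xu \cite{LX} imposed bankruptcy prohibition and a cone
constraint together. They found that, for deterministic coefficients, the cone
can be discarded once the market price of risk is projected onto it. The
projection does not depend on wealth, so a single unconstrained market serves all
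investors. The same fact underlies the quantile method of He and Zhou \cite{HZq}
under cone constraints. Li and Xu left random coefficients open.

With random coefficients, the duality of Cvitani\'c and Karatzas \cite{CK} gives
each investor a fictitious market of her own. Without bankruptcy prohibition,
homogeneity reduces the mean-variance problem to Riccati-type equations; see Hu
and Zhou \cite{HZ} and Czichowsky and Schweizer \cite{CS}. Recent numerical
treatments of constrained problems include \cite{HSZ,ZL}. The work closest to
ours concerns unconstrained incomplete markets. Kramkov and S\^irbu \cite{KS}
studied markets with a martingale measure that is greatest in the sense of
second-order dominance, and is therefore optimal for all utilities.
Schachermayer, S\^irbu and Taflin \cite{SST} related mutual fund theorems to the
replication of European options on the growth-optimal portfolio. See also Bernard
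and Sturm \cite{BS} on cost-efficiency in incomplete markets. These conditions
are not stated in terms of the coefficients. In the standard examples that
satisfy them, either the integrated squared Sharpe ratio is deterministic or the
Sharpe ratio belongs to a complete submarket. It is natural to suspect that a
common price of risk exists only when investment opportunities carry no
unhedgeable risk.

We test this suspicion in time-homogeneous, nondegenerate factor markets.
Theorem~\ref{thm:test} derives differential identities that the coefficients must
satisfy, with a converse for a class of bounded analytic models.
Proposition~\ref{prop:forms} gives their local normal forms when there are at
most three factors or at most two active assets. In the analytic class,
Theorem~\ref{thm:main} confirms the suspicion for at most two factors, whatever
the number of assets, and for at most two active assets, whatever the number of
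factors. With three of each it is false (Theorem~\ref{thm:example}). The new
mechanism, which is the only one possible with three factors, is that the
generator is a symmetry of a wave operator. The threshold parallels that for
unspanned stochastic volatility in bond markets, found by Collin-Dufresne and
Goldstein \cite{CG}; see also \cite{FLS}. There, one exponential moment per
maturity must be insensitive to a factor. Here an entire distribution must be.
Analyticity was used for a related spanning question by Davis and Ob\l\'oj
\cite{DO}.

Section 2 formulates the problem. Section 3 turns it into differential
identities, and Section 4 classifies their solutions. Section 5 treats two
special models. Section 6 constructs two markets of the new type, and Section 7
lists what remains open.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}
\noindent
A prime denotes transposition. The filtration is the augmented filtration of an
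$m$-dimensional Brownian motion $W$, and $\BE_t$ is conditional expectation at
time $t$. The horizon $T>0$ is fixed. Processes are progressively measurable, and
relations between integrands hold $\dd t\otimes\dd\mathbf P$-almost everywhere.
Smooth means $C^\infty$, and analytic means real analytic. Linear conditions on
complex objects apply to their real and imaginary parts.

\subsection{Problem Formulation}
\noindent
The interest rate is deterministic and all amounts are discounted. There are $m$
stocks with excess return vector $B(t)$ and invertible volatility matrix
$\sigma(t)$. We put $\theta=\sigma^{-1}B$ and assume
$\int_0^T|\theta|^2\dd t<\infty$ almost surely. Fix a polyhedral convex cone
$\cC\subset\R^m$. A portfolio $\pi$ is \emph{admissible} if $\pi\in\cC$,
$\int_0^T|\sigma'\pi|^2\dd t<\infty$ almost surely, and its wealth
\[
\dd X=\pi'B\dd t+\pi'\sigma\dd W
\]
stays nonnegative. It is \emph{efficient} if it minimizes the variance of $X(T)$
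among admissible portfolios with the same $X(0)$ and $\BE X(T)$. The choice
$\cC=\R^m_+$ prohibits short sales. A linear subspace $\cC$ describes an
incomplete market.

Call a process $\lambda$ with $\int_0^T|\lambda|^2\dd t<\infty$ a \emph{price of
risk} if $\pi'B\leqslant\pi'\sigma\lambda$ for all $\pi\in\cC$. Let
$\dd\phi^\lambda=-\phi^\lambda\lambda'\dd W$ with $\phi^\lambda(0)=1$. Since
\begin{equation}\label{eq:deflate}
\dd(\phi^\lambda X)=\phi^\lambda\pi'(B-\sigma\lambda)\dd t
+\phi^\lambda(\sigma'\pi-X\lambda)'\dd W,
\end{equation}
the process $\phi^\lambda X$ is a supermartingale for every admissible portfolio.

\begin{defi}\label{def:wi}
A price of risk $\lambda$ is wealth independent if, for all $\mu,\gamma>0$, the
payoff $X^*=(\mu-\gamma\phi^\lambda(T))^+$ is the terminal wealth of an
admissible portfolio with initial wealth $\BE[\phi^\lambda(T)X^*]$.
\end{defi}

These are the efficient payoffs of \cite{BJPZ} for the unconstrained market with
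excess return $\sigma\lambda$. When attainable as in Definition~\ref{def:wi},
they are efficient in the constrained market too. Indeed, $X^*$ minimizes
$(x-\mu)^2+2\gamma\phi^\lambda(T)x$ over $x\geqslant0$, and $\phi^\lambda X$ is a
supermartingale. Thus Definition~\ref{def:wi} expresses the reduction of
\cite{LX}.

Let $\hth$ be the Euclidean projection of $\theta$ onto $\sigma'\cC$. It is a
price of risk. Put
\[
\phi=\phi^{\hth},\qquad q=|\hth|^2,\qquad
N(t)=-\log\phi(t)=\int_0^t\hth'\dd W+\frac12\int_0^tq\dd s .
\]
Then $\sqrt q$ is the best instantaneous Sharpe ratio available under the
constraint. Define
\[
\cK=\{\pi\in\cC:\pi'B=\pi'\sigma\hth\},\qquad
\cE=\sigma'\operatorname{span}\cK,\qquad \ell=\dim\cE .
\]
We call the elements of $\cK$ \emph{active portfolios} and $\ell$ the number of
\emph{active assets}. Under no-shorting, $\ell$ counts the stocks whose drift is
unchanged by the projection. Note that $\hth\in\cE$.

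\begin{defi}
A square-integrable random variable $G=\BE G+\int_0^T\zeta'\dd W$ is hedgeable if
$\zeta\in\cE$. We consider two properties.
\begin{itemize}
\item[$(S)$] Every square-integrable function of $\phi(T)$ is hedgeable.
\item[$(S^+)$] Every square-integrable functional of the path of $\phi$ on
$[0,T]$ is hedgeable.
\end{itemize}
\end{defi}

The hedgeable variables form a closed subspace of $L^2$ that is stable under
$\BE_t$. Since $q\dd t=\dd\langle N\rangle$, property $(S^+)$ covers all
functionals of the path of the Sharpe ratio. The next result is a
cone-constrained version of arguments in \cite{KS,SST}.

\begin{thm}\label{thm:span}
If a wealth-independent price of risk exists, then it equals $\hth$ and $(S)$
holds. Conversely, if $(S)$ holds and $\cK$ is a linear space, then $\hth$ is
wealth independent.
\end{thm}

\begin{proof}
Let $\lambda$ be a price of risk, and put
$F=\{\sigma'\pi:\pi\in\cC,\ \pi'B=\pi'\sigma\lambda\}$. Let $\mathcal G$ consist
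of the $G\in L^2$ whose integrand satisfies
$\zeta(t)+\BE_t[G]\lambda(t)\in F(t)$. This is a closed convex cone. A
supermartingale with constant mean is a martingale. So, by \eqref{eq:deflate}, a
nonnegative $G\in L^2$ lies in $\mathcal G$ exactly when $G/\phi^\lambda(T)$ is
attainable from the initial wealth $\BE G$.

Suppose that $\lambda$ is wealth independent, and write $Z=\phi^\lambda(T)$. Then
$Z(k-Z)^+\in\mathcal G$ for every $k>0$. Since
\[
\int_0^\infty 2k^{-3}Z(k-Z)^+\dd k=1,
\]
we get $1\in\mathcal G$, that is, $\lambda\in F$. Hence $\lambda\in\sigma'\cC$,
while $\lambda-\theta$ is nonnegative on $\sigma'\cC$ and orthogonal to
$\lambda$. These conditions characterize the projection, so $\lambda=\hth$.
Consequently every element of $\mathcal G$ is hedgeable. Linear combinations of
the functions $z(k-z)^+$ approximate uniformly every continuous function with
compact support in $(0,\infty)$. This gives $(S)$.

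If $\lambda=\hth$ and $\cK$ is linear, then $F=\cE$ and $\mathcal G$ is the space
of hedgeable variables. This gives the converse.
\end{proof}

\subsection{Factor Markets}
\noindent
The following assumption is in force from now on.

\begin{assmp}\label{ass:factor}
We have $B=B(Y(t))$ and $\sigma=\sigma(Y(t))$, where
\[
\dd Y=\alpha(Y)\dd t+\Sigma(Y)\dd W,\qquad Y(0)=y_0.
\]
The functions $\alpha,\Sigma,B,\sigma$ are smooth on a connected open set
$\cD\subset\R^n$, and $\Sigma\Sigma'$ is positive definite. From every starting
point, $Y$ stays in $\cD$ for all time.
\end{assmp}

By the support theorem, $Y(t)$ charges every nonempty open subset of $\cD$ when
$t>0$. Call a nonempty open set \emph{regular} if $\cK(y)$ is constant on it.
There $\hth$ is the orthogonal projection of $\theta$ onto $\cE$, so $\hth$ and
$\cE$ are smooth. Every nonempty open set contains a regular one. To see this,
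note that $\cK(y)$ is generated by those of the finitely many generators of $\cC$
on which the continuous vector $\sigma\hth-B$ vanishes, and choose a point where
their number is least.

Our converse statements need more.

\begin{assmp}\label{ass:analytic}
$\cD=\R^n$ is regular. The functions $\alpha,\Sigma,B,\sigma$ are analytic and
bounded, with bounded first derivatives. The matrices $\Sigma\Sigma'$ and
$\sigma\sigma'$ are uniformly positive definite.
\end{assmp}

\section{An Equivalent Differential Problem}
\noindent
On a regular set, let $Uf$ be the component of $\Sigma'\nabla f$ orthogonal to
$\cE$. We call a smooth function $f$ \emph{hedgeable} where $Uf=0$. Smooth
functions of hedgeable functions are hedgeable. Let $L$ be the generator of $Y$,
and put
\[
Jf=\hth'\Sigma'\nabla f,\qquad \chi=\tfrac12\xi(\xi+1),\qquad
L_\xi=L+\xi J+\chi q .
\]
The generator of $(N,Y)$ maps $e^{\xi N}f(y)$ to $e^{\xi N}L_\xi f(y)$. The
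functions
\[
H_j=L_\xi^j1,\qquad j=0,1,2,\dots,
\]
are polynomials in $\xi$. For instance,
\begin{equation}\label{eq:H12}
H_1=\chi q,\qquad H_2=\chi^2q^2+\chi(Lq+\xi Jq).
\end{equation}
Let $\cH$ be the linear span of the coefficients of all the $H_j$. Let $\cH^+$ be
the smallest linear space that contains $1$ and is stable under $L$, $J$ and
multiplication by $q$. Then $q,Lq\in\cH\subset\cH^+$. For $\xi\in i\R$, write
\[
Q^\xi_\tau f(y)=\BE\big[e^{\xi N(\tau)}f(Y(\tau))\,\big|\,Y(0)=y\big].
\]

\begin{lemma}\label{lem:local}
Let $O$ be regular, let $\xi\in i\R$, and let $f$ be a bounded Borel function
that is smooth on $O$. Then $h(\tau,y)=Q^\xi_\tau f(y)$ is smooth on
$[0,\infty)\times O$ and solves $\partial_\tau h=L_\xi h$. If
$e^{\xi N(t_1)}f(Y(t_1))$ is hedgeable for some $t_1\in(0,T]$, then
$UL_\xi^jf=0$ on $O$ for all $j\geqslant0$.
\end{lemma}

\begin{proof}
On a ball with closure in $O$, the strong Markov property identifies $h$ with the
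Feynman--Kac solution of $\part_\tau h=L_\xi h$ with initial value $f$ and
bounded lateral data. Interior parabolic regularity, up to the initial time,
gives the first assertion. The martingale closed by $e^{\xi N(t_1)}f(Y(t_1))$ is
$e^{\xi N(t)}h(t_1-t,Y(t))$. While $Y\in O$, its integrand is
\begin{equation}\label{eq:integrand}
e^{\xi N}\big(\xi h\,\hth+\Sigma'\nabla h\big).
\end{equation}
Since $\hth\in\cE$ and $Y(t)$ has full support, hedgeability gives $Uh=0$ on
$[0,t_1]\times O$. Differentiate $j$ times at $\tau=0$.
\end{proof}

The function $h$ need not be analytic at $\tau=0$, so this argument cannot simply
be reversed. We use the wave equation instead. Let $V_\xi(t)f=w(t,\cdot)$, where
\[
\partial_t^2w=L_\xi w,\qquad w(0,\cdot)=0,\qquad \partial_tw(0,\cdot)=f .
\]

\begin{lemma}\label{lem:wave}
Let Assumption~\ref{ass:analytic} hold and let $\xi\in i\R$.
\begin{itemize}
\item[(i)] For bounded smooth $f$ and $\tau>0$ we have, in $L^2_{\rm loc}$,
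\begin{equation}\label{eq:kannai}
Q^\xi_\tau f=\int_0^\infty\frac{t\,e^{-t^2/(4\tau)}}{2\sqrt\pi\,\tau^{3/2}}\,
V_\xi(t)f\dd t .
\end{equation}
\item[(ii)] Let $f$ be analytic. Then $V_\xi(t)f$ is analytic. If a differential
operator $A$ in $y$ with analytic coefficients satisfies $AL_\xi^jf=0$ for all
$j\geqslant0$, then $AV_\xi(t)f=0$ for all $t$.
\end{itemize}
\end{lemma}

\begin{proof}
The equation is strictly hyperbolic with bounded speed, so it has a unique global
solution. The local energy inequality gives
\begin{equation}\label{eq:energy}
\|V_\xi(t)f\|_{L^2(|y|<R)}\leqslant Ce^{C|t|}\|f\|_{L^2(|y|<R+C|t|)} ,
\end{equation}
with $C$ independent of $R$ and $t$. Formula \eqref{eq:kannai} is Kannai's
transmutation formula \cite{Ka}. For compactly supported $f$, both sides solve
the same parabolic Cauchy problem in $L^2$. The general case follows by cutting
off $f$ and using \eqref{eq:energy}.

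For (ii), the Cauchy--Kovalevskaya theorem and local uniqueness show that $w$ is
analytic near $\{t=0\}$. For a homogeneous equation of real principal type with
analytic coefficients, the analytic wave front set of a solution is a union of
null bicharacteristics \cite{Ho}. Here each of them meets $\{t=0\}$, because the
speed is bounded. So $w$ is analytic on $\R^{1+n}$. At $t=0$ the even time
derivatives of $Aw$ vanish, and the odd ones are the functions $AL_\xi^jf$. Hence
$Aw=0$.
\end{proof}

\begin{thm}\label{thm:test}
If $(S)$ holds, then $\cH$ is hedgeable on every regular set; that is,
\begin{equation}\label{eq:test}
UL_\xi^j1=0\qquad\text{for all }j\geqslant1\text{ and all }\xi .
\end{equation}
If $(S^+)$ holds, then $\cH^+$ is hedgeable on every regular set. Under
Assumption~\ref{ass:analytic}, both converses hold.
\end{thm}

\begin{proof}
Under $(S)$, Lemma~\ref{lem:local} with $f=1$ gives \eqref{eq:test} for imaginary
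$\xi$, and hence coefficient by coefficient.

Assume $(S^+)$. Let $0=t_0<\dots<t_r\leqslant T$, $\tau_j=t_j-t_{j-1}$ and
$\xi_j\in i\R$, and put
\begin{equation}\label{eq:cyl}
G=\prod_{j=1}^re^{\xi_j(N(t_j)-N(t_{j-1}))}.
\end{equation}
Lemma~\ref{lem:local}, applied to $\BE_{t_1}G$, gives
$UL_{\xi_1}Q^{\xi_2}_{\tau_2}\cdots Q^{\xi_r}_{\tau_r}1=0$. Differentiating
successively at $\tau_2=0,\dots,\tau_r=0$ gives
$UL_{\xi_1}\cdots L_{\xi_r}1=0$. The operators $L_\xi$ have the same linear span
as $L$, $J$ and $q$. Therefore $\cH^+$ is hedgeable.

Now let Assumption~\ref{ass:analytic} hold, so that $U$, $J$ and $q$ have
analytic coefficients. If \eqref{eq:test} holds, Lemma~\ref{lem:wave} gives
$UV_\xi(t)1=0$ and then $UQ^\xi_\tau1=0$. By \eqref{eq:integrand}, each
$e^{\xi N(T)}$ is hedgeable. These variables span a dense subspace of the
square-integrable functions of $\phi(T)$, so $(S)$ holds.

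Finally, suppose that $\cH^+$ is hedgeable. Consider the analytic functions $f$
such that $UAf=0$ for every product $A$, possibly empty, of $L$, $J$ and $q$.
This class contains $1$. By Lemma~\ref{lem:wave}(ii), it is stable under every
$V_\xi(t)$. Thus $U$ annihilates every product of such operators applied to $1$.
By \eqref{eq:energy} we may apply \eqref{eq:kannai} in each time variable, and we
obtain $UQ^{\xi_1}_{\tau_1}\cdots Q^{\xi_r}_{\tau_r}1=0$. Formula
\eqref{eq:integrand}, used on each $[t_{j-1},t_j]$, shows that the variables
\eqref{eq:cyl} are hedgeable. Their span is dense among functionals of the path,
so $(S^+)$ holds.
\end{proof}

\section{Classification}
\noindent
For smooth functions $s=(s_1,\dots,s_k)$ on a regular set, write
\[
a_{ij}=(\Sigma'\nabla s_i)'(\Sigma'\nabla s_j),\qquad b_i=Ls_i,\qquad c_i=Js_i .
\]
On functions of $s$ we then have
\begin{equation}\label{eq:Ls}
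L_\xi=\frac12\sum_{i,j}a_{ij}\partial_i\partial_j
+\sum_i(b_i+\xi c_i)\partial_i+\chi q .
\end{equation}
The variable $\xi$ stands for $\partial_N$. We therefore count it as a derivative
when speaking of orders and principal symbols. The three normal forms are as
follows.

\begin{itemize}
\item[(A)] \emph{Autonomous form.} There are hedgeable functions $s_1,\dots,s_k$,
$k\geqslant0$, with independent differentials, such that $q$ and all
$a_{ij},b_i,c_i$ are functions of $s$.

\item[(F)] \emph{Filter form.} The functions $s_1=q$ and $s_2=w:=Lq$ are
hedgeable and have independent differentials. The coefficients $a_{11}$ and $c_1$
are functions of $q$. Each of $b_2$, $c_2$ and $a_{12}+w^2$ has the form
$f(q)+wg(q)$.

\item[(W)] \emph{Wave form.} Here $n=3$ and $\ell\geqslant3$. There are
coordinates $(s_1,s_2,z)$ such that $s_1,s_2\in\cH$ are hedgeable and $z$ is
nowhere hedgeable. On functions of $s$,
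\begin{equation}\label{eq:W}
L_\xi=L^0_\xi+\eps(s,z)P_\xi,\qquad \partial_z\eps\neq0,\qquad
P_\xi1=0,\qquad P_\xi L^0_\xi=M_\xi P_\xi .
\end{equation}
The differential operators $L^0_\xi,P_\xi,M_\xi$ are polynomial in $\xi$ and do
not involve $z$. The operator $P_\xi$ has order two, and its principal symbol is
a nondegenerate indefinite quadratic form in three variables.
\end{itemize}

Form (A) describes a complete submarket, and $k=0$ means a constant Sharpe ratio.
Form (F) arises when the drift of $q$ is a hidden variable with values $0$ and
$1$, and $w$ is its conditional mean. Then $a_{12}=w(1-w)$. Further signals about
the hidden variable affect only $a_{22}$, which (F) leaves free.

We need one algebraic fact.

\begin{lemma}\label{lem:conic}
Let $p_1(t),p_2(t)$ be linearly independent real formal power series without
constant terms. If a nonzero quadratic form $R$ on $\R^3$ vanishes at
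$(1,p_1(t),p_2(t))$, then $R$ is nondegenerate and divides every homogeneous
polynomial that vanishes there.
\end{lemma}

\begin{proof}
The ring $\mathbb C[[t]]$ is an integral domain, and no nonzero linear form
vanishes at $(1,p_1,p_2)$. So $R$ is irreducible over $\mathbb C$, which means
that it is nondegenerate. Let $F$ vanish there and not be divisible by $R$. Then
$R(1,x,y)$ and $F(1,x,y)$ are coprime, so the ideal they generate contains a
nonzero polynomial in $x$ alone. That polynomial vanishes at the nonconstant
series $p_1$, which is impossible.
\end{proof}

\begin{prop}\label{prop:forms}
Let $O$ be regular, and suppose that $n\leqslant3$ or $\ell\leqslant2$. Then
\eqref{eq:test} holds on $O$ if and only if one of {\rm(A)}, {\rm(F)}, {\rm(W)}
holds near each point of a dense open subset of $O$. The space $\cH^+$ is
hedgeable where {\rm(A)} or {\rm(F)} holds, and is not hedgeable where {\rm(W)}
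holds.
\end{prop}

\begin{proof}
\emph{Step 1: consequences of the normal forms.}
Under (A), the functions of $s$ are hedgeable and stable under $L$, $J$ and $q$.
Under (F), the same is true of the functions $f(q)+wg(q)$. The only point to
check is the identity
\begin{equation}\label{eq:filter}
L(wg)=(a_{12}+w^2)\,\partial_qg+\tfrac12wa_{11}\partial_q^2g+b_2g .
\end{equation}
In both cases $\cH^+$ is hedgeable.

Under (W), we have $P_\xi(L^0_\xi)^j1=M_\xi^jP_\xi1=0$. By induction
$H_j=(L^0_\xi)^j1$, which is a function of $s$ and hence hedgeable. Let
$R=(R_{ij})_{0\leqslant i,j\leqslant2}$ be the principal symbol of $P_\xi$, with
index $0$ for $\xi$. Then $R_{00}=0$, so nondegeneracy gives $R_{0i}\neq0$ for
some $i$. For that $i$ we have $\partial_zc_i\neq0$. Thus $c_i=Js_i\in\cH^+$ is
not hedgeable.

By continuity, \eqref{eq:test} extends from a dense subset to all of $O$.

\emph{Step 2: coordinates.}
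Assume \eqref{eq:test}. We must find a normal form somewhere inside any given
open subset of $O$, and we may shrink that set finitely many times. After
shrinking, the differentials of the elements of $\cH$ span a space of constant
dimension $k$. Choose $s_1,\dots,s_k\in\cH$ with independent differentials, and
complete them to coordinates $(s,z)$ on a box. Every $H_j$ is a function of $s$,
and so is $q$. The vectors $\Sigma'\nabla s_i$ are independent and lie in $\cE$,
so $k\leqslant\ell$.

If $k=0$ or $k=n$, then (A) holds. Otherwise the hypothesis gives $k\in\{1,2\}$.
The function $q$ is then not constant on any open set, since there we would have
$H_j=(\chi q)^j$. So we may assume $\dd q\neq0$.

If $k=1$, take $s_1=q$. By \eqref{eq:H12}, $b_1$ and $c_1$ are functions of $q$.
Since $H_3=L_\xi H_2$, so is $a_{11}\partial_q^2H_2$. Its coefficient of $\xi^4$
is $a_{11}/2$. Hence (A) holds.

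\emph{Step 3: leading coefficients.}
From now on $k=2$. Define formal power series in $\tau$ by
\[
h=\sum_{j\geqslant0}\frac{\tau^j}{j!}H_j,\qquad
\log h=\sum_{j\geqslant1}\tau^jK_j .
\]
The equation $\partial_\tau h=L_\xi h$ gives $K_1=\chi q$ and
\[
(j+1)K_{j+1}=LK_j+\xi JK_j
+\frac12\sum_{i=1}^{j-1}(\nabla_sK_i)'a\,\nabla_sK_{j-i} .
\]
By induction, $K_j$ has degree at most $j+1$ in $\xi$. Let $S_j(s)$ be its
coefficient of $\xi^{j+1}$, and put $S=\sum_{j\geqslant1}t^jS_j$. Then
\begin{equation}\label{eq:eik}
2\partial_tS=v'\Gamma v,\qquad
v=\begin{pmatrix}1\\ \nabla_sS\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}q&c'\\ c&a\end{pmatrix}.
\end{equation}
This is a formal version of the eikonal equation of short-time asymptotics. In
particular,
\begin{equation}\label{eq:S123}
S_1=\tfrac12q,\qquad S_2=\tfrac14Jq,\qquad
3S_3=JS_2+\tfrac18|\Sigma'\nabla q|^2 .
\end{equation}
After shrinking, the differentials $\dd S_j$ span a space of constant dimension,
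one or two.

\emph{Step 4: the dimension is one.}
Take $s_1=q$. Each $S_j$ is a function of $q$, so by \eqref{eq:S123} the same is
true of $c_1$ and $a_{11}$. If $w=Lq$ were a function of $q$ on some open set,
every $H_j$ would be too, contrary to $k=2$. So we may take $s=(q,w)$. Applying
\eqref{eq:Ls} to \eqref{eq:H12} gives
\begin{align*}
H_3={}&\chi^3q^3+\chi^2\big(3q(w+\xi c_1)+a_{11}\big)+\chi(b_2+\xi c_2)\\
&+\chi\xi\big((w+\xi c_1)\partial_qc_1+\tfrac12a_{11}\partial_q^2c_1\big).
\end{align*}
Hence $b_2$ and $c_2$ do not depend on $z$. Moreover,
$\partial_wH_3-3\chi^2q$ has degree at most three in $\xi$. The only terms of
$H_4=L_\xi H_3$ that could depend on $z$ are
\[
a_{12}\partial_q\partial_wH_3+\tfrac12a_{22}\partial_w^2H_3 .
\]
Their coefficient of $\xi^4$ is $\frac34a_{12}$, so $a_{12}$ does not depend on
$z$.

If $a_{22}$ does not depend on $z$ either, then (A) holds. Otherwise shrink so
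that one of its $z$-derivatives never vanishes. Differentiating
$H_{j+1}=L_\xi H_j$ in that direction gives $\partial_w^2H_j=0$ for all $j$. The
case $j=3$ shows that $b_2$ and $c_2$ are affine in $w$. Write
$H_3=f(q)+wg(q)$. By \eqref{eq:filter}, the case $j=4$ shows that
$(a_{12}+w^2)\partial_qg$ is affine in $w$. The coefficient of $\xi^4$ in
$\partial_qg$ is $\frac34$. So $a_{12}+w^2$ is affine in $w$, and (F) holds.

\emph{Step 5: the dimension is two.}
Fix $s$ and $z_0$. The left side of \eqref{eq:eik} does not depend on $z$, so
every form $\Gamma(s,z)-\Gamma(s,z_0)$ vanishes at $v$. By
Lemma~\ref{lem:conic}, either all these forms are zero or
\begin{equation}\label{eq:pencil}
\Gamma(s,z)=\Gamma(s,z_0)+\eps(s,z)R
\end{equation}
with $R$ nondegenerate and independent of $z$.

Now $\Gamma$ is the Gram matrix of three vectors of $\cE$. If $\ell\leqslant2$,
then $\det\Gamma=0$, so $\eps(s,z)$ is a root of a cubic with leading coefficient
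$\det R\neq0$. By continuity in $z$, $\eps=0$. Thus $\Gamma$ does not depend on
$z$ when $\ell\leqslant2$.

Whenever $\Gamma$ does not depend on $z$, each $z$-derivative of the operator
\eqref{eq:Ls} is a vector field, free of $\xi$, that annihilates every $H_j$. It
therefore annihilates $s_1$ and $s_2$, and so it vanishes. Then (A) holds.

In the remaining case $\ell\geqslant3$, hence $n=3$, and we may assume
$\partial_z\Gamma\neq0$. If $z$ is hedgeable throughout, then (A) holds with all
three coordinates. Otherwise shrink so that $z$ is nowhere hedgeable. Let
$L^0_\xi$ and $P_\xi$ be the operator \eqref{eq:Ls} and its $z$-derivative at a
fixed $z_0$. Then \eqref{eq:pencil} holds with $R=\partial_z\Gamma(s,z_0)$, with
$\eps$ smooth and $\partial_z\eps\neq0$. The operator
$L_\xi-L^0_\xi-\eps P_\xi$ is a vector field, free of $\xi$, that annihilates
every $H_j$, so it is zero. Since $q$ does not depend on $z$, we have $P_\xi1=0$
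and $R_{00}=0$. So $R$ is indefinite.

It remains to find $M_\xi$. Let $A$ be a differential operator in $s$, polynomial
in $\xi$ and of order $r$, that annihilates every $H_j$. In $h^{-1}Ah=0$, collect
the coefficients of $\tau^j\xi^{j+r}$ for all $j$. Because
$\deg K_j\leqslant j+1$, only the principal part of $A$ and first derivatives of
$\log h$ contribute. It follows that the principal symbol of $A$ vanishes at $v$.
By Lemma~\ref{lem:conic}, it is a multiple of $R$. The quotient is smooth in $s$,
since multiplication by $R$ is an injective linear map that depends smoothly on
$s$. Subtracting a left multiple of $P_\xi$ thus lowers the order of $A$. By
induction, $A$ is a left multiple of $P_\xi$. Taking $A=P_\xi L^0_\xi$ completes
\eqref{eq:W}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:factor} and~\ref{ass:analytic} hold.
\begin{itemize}
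\item[(i)] If $n\leqslant2$ or $\ell\leqslant2$, then $(S)$ and $(S^+)$ are
equivalent. In particular, a wealth-independent price of risk exists only if
every square-integrable functional of the path of the Sharpe ratio is hedgeable.
\item[(ii)] If $n\leqslant3$ or $\ell\leqslant2$, then $(S)$ holds if and only if
{\rm(A)}, {\rm(F)} or {\rm(W)} holds on some nonempty open set. In that case
$(S^+)$ fails exactly when the form is {\rm(W)}.
\end{itemize}
If $\cK$ is a linear space, $(S)$ may be replaced in both statements by the
existence of a wealth-independent price of risk.
\end{thm}

\begin{proof}
For $f\in\cH^+$ the function $Uf$ is analytic. So $\cH$ or $\cH^+$ is hedgeable
everywhere as soon as it is hedgeable on one open set. Theorem~\ref{thm:test} and
Proposition~\ref{prop:forms} now give (ii). Form (W) requires $n=3$ and
$\ell\geqslant3$, which gives (i). The statements about the price of risk follow
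from Theorem~\ref{thm:span}.
\end{proof}

\section{Special Models}
\noindent
This section uses only Assumption~\ref{ass:factor}.

\subsection{Imperfectly Correlated Sharpe Ratio}

\begin{coro}
If $Uq\neq0$ at one point of a regular set, then no wealth-independent price of
risk exists, for any horizon or initial factor value.
\end{coro}

\begin{proof}
Use Theorem~\ref{thm:span} and the case $j=1$ of \eqref{eq:test}.
\end{proof}

This excludes the usual models with one stock whose Sharpe ratio is a nonconstant
positive function of one imperfectly correlated factor, with or without short
sales.

\subsection{One Price of Risk and One Fund}
\noindent
In \cite{LX}, every efficient portfolio is also a multiple of the single fund
$\bar z=(\sigma')^{-1}\hth$. This stronger conclusion is rigid in all dimensions.

\begin{coro}
Suppose that $\hth$ is wealth independent and that the portfolios in
Definition~\ref{def:wi} are multiples of $\bar z$. Then, near each point of a
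dense open subset of $\cD$, either $q$ is constant, or $\Sigma'\nabla q$ is
parallel to $\hth$ and $Lq$, $Jq$, $|\Sigma'\nabla q|^2$ are functions of $q$.
\end{coro}

\begin{proof}
The necessity arguments in Theorems~\ref{thm:span} and~\ref{thm:test} apply with
$\cE$ replaced by $\R\hth$. On regular sets where $\hth\neq0$, Step 2 of
Proposition~\ref{prop:forms} applies with $k\leqslant1$. In the interior of
$\{\hth=0\}$, $q$ is constant.
\end{proof}

\section{Example}

\subsection{Bankruptcy Prohibition with No-shorting Constraint}
\noindent
We now show that Theorem~\ref{thm:main}(i) fails when $n=\ell=3$. Take $m=4$,
$\cC=\R^4_+$ and $Y=(s,u,z)\in\R^3$. Define
\begin{gather*}
\delta=2+\tanh u,\qquad \nu=\cosh^{-2}u,\qquad \omega=2+\tanh z,\\
s_1=s-\frac\delta2,\qquad s_2=s+\frac\delta2,\qquad x_i=\tanh s_i,\qquad
\rho=\frac{\cosh s_2}{\cosh s_1},\\
\eps=\frac{\omega\nu^2}{2\sinh\delta},\qquad
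\varsigma=\sqrt{1-\omega\nu^2/4},\qquad
q=\kappa+(x_2-x_1)^2,\qquad\kappa=100 .
\end{gather*}
The factors follow
\[
\dd s=\Big(x_2+\frac{\eps}{2\rho}\Big)\dd t+\varsigma\dd W^1,\quad
\dd u=\Big(\omega\tanh u-\frac{\eps}{\rho\nu}\Big)\dd t+\sqrt\omega\dd W^2,\quad
\dd z=\dd W^4 .
\]
The excess return is $B=\sigma\theta$, where $K=3e^T$,
\[
\sigma=\begin{pmatrix}-K&-K&1&0\\ 3K&-K&1&0\\ -K&3K&1&0\\ 0&0&0&1\end{pmatrix},
\qquad
\begin{aligned}
\theta_1&=\varsigma^{-1}\big(x_2-x_1+\tfrac\eps2(\rho+\rho^{-1})\big),\\
\theta_2&=\eps(\rho-\rho^{-1})/(\nu\sqrt\omega),\\
\theta_3&=(q-\theta_1^2-\theta_2^2)^{1/2},\qquad\theta_4=-1 .
\end{aligned}
\]
From $1<\delta<3$, $1<\omega<3$ and $|\log\rho|\leqslant\delta$ we get
\begin{equation}\label{eq:bounds}
\tfrac12\leqslant\varsigma\leqslant1,\qquad|\theta_1|\leqslant8,\qquad
|\theta_2|\leqslant\sqrt3,\qquad\theta_3\geqslant5 .
\end{equation}
The cone generated by the first three rows of $\sigma$ contains
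\begin{equation}\label{eq:cone}
\{p\in\R^4:\ |p_1|\leqslant Kp_3,\ |p_2|\leqslant Kp_3,\ p_4=0\}.
\end{equation}
Hence $\hth=(\theta_1,\theta_2,\theta_3,0)'$, $|\hth|^2=q$ and
$\cK=\R^3_+\times\{0\}$. Assumptions~\ref{ass:factor} and~\ref{ass:analytic}
hold with $n=\ell=3$. A function is hedgeable exactly when it does not depend on
$z$.

\begin{thm}\label{thm:example}
In this market $\hth$ is wealth independent, although neither $q(T)^2$ nor
$\big(\int_0^Tq\dd t\big)^2$ is hedgeable. More precisely, let $f\geqslant0$ be
bounded, nondecreasing and Lipschitz. Then $f(N(T))$ is attained from
$\BE[\phi(T)f(N(T))]$ by a bounded portfolio without short sales. With
$\tau=T-t$, its wealth is
\begin{equation}\label{eq:wealth}
X(t)=e^{-\tau/2}\,\BE\bigg[\frac{\cosh(s_1+\eta_1)}{\cosh s_1}\,
f\Big(N+\Delta(\eta_1)+\sqrt\kappa\,\eta_2-\frac{\kappa\tau}2\Big)\bigg].
\end{equation}
Here $N,s_1,s_2$ are frozen at their values at time $t$, the variables
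$\eta_1,\eta_2$ are independent centered normal with variance $\tau$, and
\[
\Delta(\eta)=\log\frac{\cosh(s_2+\eta)\cosh s_1}{\cosh(s_1+\eta)\cosh s_2}.
\]
The choice $f(x)=(\mu-\gamma e^{-x})^+$ gives the efficient wealth processes of
Definition~\ref{def:wi}.
\end{thm}

\begin{proof}
\emph{Step 1: the generator.}
We have $\partial_1=\frac12\partial_s-\nu^{-1}\partial_u$ and
$\partial_2=\frac12\partial_s+\nu^{-1}\partial_u$. Substitution shows that, on
functions of $(s_1,s_2)$, $L_\xi=L^0_\xi+\eps P_\xi$, where
\begin{align*}
L^0_\xi&=\tfrac12\partial_s^2+\big(x_2+\xi(x_2-x_1)\big)\partial_s+\chi q,\\
P_\xi&=-\sinh\delta\,\partial_1\partial_2+(1+\xi)\rho^{-1}\partial_1
+\xi\rho\,\partial_2 .
\end{align*}
In the variables $x_1,x_2$ the second operator is of Euler--Poisson--Darboux
type:
\begin{equation}\label{eq:EPD}
\cosh s_1\cosh s_2\,P_\xi=(x_1-x_2)\partial_{x_1}\partial_{x_2}
+(1+\xi)\partial_{x_1}+\xi\partial_{x_2}.
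\end{equation}

\emph{Step 2: the conditional law of $N(T)$.}
For $\xi\in i\R$, put $g=(\cosh s_1)^{-\xi}(\cosh s_2)^{1+\xi}$. Then
\[
\partial_sg/g=x_2+\xi(x_2-x_1),\qquad \partial_s^2g/g=1+2\chi(x_2-x_1)^2 .
\]
Hence $L^0_\xi h=\frac1{2g}\partial_s^2(gh)+(\chi\kappa-\frac12)h$. So
$\partial_\tau h=L^0_\xi h$ with $h(0,\cdot)=1$ is solved by
\[
h=e^{(\chi\kappa-1/2)\tau}\,
\BE\bigg[\frac{g(s_1+\eta_1,s_2+\eta_1)}{g(s_1,s_2)}\bigg],
\qquad |h|\leqslant1 .
\]
With $r=\tanh\eta_1$, the ratio in the expectation is $\cosh\eta_1$ times
\[
F=(1+rx_1)^{-\xi}(1+rx_2)^{1+\xi}.
\]
Put $r_i=r/(1+rx_i)$. The operator \eqref{eq:EPD} maps $F$ to
\[
\xi(1+\xi)\big((x_2-x_1)r_1r_2-r_1+r_2\big)F=0 .
\]
Thus $P_\xi h=0$, and so $\partial_\tau h=L_\xi h$. By It\^o's formula,
$e^{\xi N(t)}h(T-t,s_1(t),s_2(t))$ is a bounded martingale with terminal value
$e^{\xi N(T)}$. The conditional law of $N(T)-N(t)$ is therefore that of
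$\Delta(\eta_1)+\sqrt\kappa\,\eta_2+\kappa\tau/2$ under the weight
$e^{-\tau/2}\cosh(s_2+\eta_1)/\cosh s_2$. It does not depend on $z$. Define
$X(t)=\BE_t[e^{N(t)-N(T)}f(N(T))]$. Inserting this law gives \eqref{eq:wealth}.

\emph{Step 3: no short sales.}
Write the right side of \eqref{eq:wealth} as $\Psi(\tau,N,s_1,s_2)$. It is smooth
for $\tau>0$. By Girsanov's theorem,
\[
\Psi=\BE f\big(N+\Delta(\beta_\tau)+\sqrt\kappa\,\eta_2-\kappa\tau/2\big),
\qquad \dd\beta=\tanh(s_1+\beta)\dd t+\dd\widetilde W,\quad\beta_0=0,
\]
where $\widetilde W$ is a Brownian motion independent of $\eta_2$. Pathwise,
$0\leqslant\partial_1\beta_\tau\leqslant e^\tau-1$. The partial derivatives of
$\Delta$ in $s_1$, $s_2$ and $\eta$ are bounded by $2$. Since $f$ is
nondecreasing,
\[
|\partial_i\Psi|\leqslant2e^T\partial_N\Psi,\qquad i=1,2,
\]
and $\partial_N\Psi$ is bounded by the Lipschitz constant of $f$. As $\phi X$ is
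a martingale, $\dd X=p'(\hth\dd t+\dd W)$, where
\[
p=\partial_N\Psi\;\hth+\Big(\varsigma(\partial_1+\partial_2)\Psi,\
\tfrac12\nu\sqrt\omega\,(\partial_2-\partial_1)\Psi,\ 0,\ 0\Big)' .
\]
By \eqref{eq:bounds}, $|p_1|,|p_2|\leqslant12e^T\partial_N\Psi$ and
$p_3\geqslant5\partial_N\Psi$. So $p$ lies in the cone \eqref{eq:cone}, and
$p'\hth=p'\theta$. The portfolio $\pi=(\sigma')^{-1}p$ is therefore bounded and
nonnegative, and its wealth is $X$.

\emph{Step 4: unhedgeable risk.}
By \eqref{eq:EPD}, $P_0q=0$, so $Lq$ does not depend on $z$. On the other hand,
\[
\partial_zL(q^2)=-2\,\partial_z\eps\,\sinh\delta\;\partial_1q\,\partial_2q>0 .
\]
By Lemma~\ref{lem:local} with $\xi=0$, the variable $q(T)^2$ is not hedgeable.

Finally, let $I(t)=\int_0^tq(r)\dd r$ and
$m_j(\tau,y)=\BE[I(\tau)^j\,|\,Y(0)=y]$. Then
\[
\BE_tI(T)^2=I(t)^2+2I(t)\,m_1(T-t,Y(t))+m_2(T-t,Y(t)).
\]
By Step 2, $m_1=2\BE[N(\tau)\,|\,Y(0)=y]$ does not depend on $z$. So the
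integrand with respect to $W^4$ is $\partial_zm_2$. The equations
$\partial_\tau m_1=Lm_1+q$ and $\partial_\tau m_2=Lm_2+2qm_1$ give
\[
\partial_\tau^3m_2(0,\cdot)=2L(q^2)+2qLq,
\]
which depends on $z$. Since $Y(t)$ has full support, $I(T)^2$ is not hedgeable.
\end{proof}

\begin{remark}
The size of $\kappa$ is immaterial, because rescaling time multiplies the Sharpe
ratio by any chosen constant. The factor $z$ changes the distribution of future
Sharpe ratios and of their integrated square. It does not appear in
\eqref{eq:wealth}.
\end{remark}

\subsection{An Ergodic Square-root Model}
\noindent
The same phenomenon occurs in a perturbed two-factor Heston model, whose
coefficients are unbounded. Let $Y=(v_1,v_2,z)\in(0,\infty)^2\times\R$, and put
\[
\eps=\frac{v_1v_2\tanh z}{2(v_1+v_2)},\qquad
\Gamma=\begin{pmatrix}v_1+v_2&-\eps&\eps-2v_2\\ -\eps&2v_1&2\eps\\
\eps-2v_2&2\eps&6v_2\end{pmatrix}.
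\]
At $(x,p_1,p_2)$ the quadratic form of $\Gamma$ is at least
$(\min(v_1,v_2)-2|\eps|)(x^2+2p_1^2+2p_2^2)$, so $\Gamma$ is positive definite.
Let $A_0,A_1,A_2$ be the rows of $\Gamma^{1/2}$, and let
$\overline W=(W^1,W^2,W^3)'$. Take $\sigma$ to be the identity,
$\theta=(A_0,-1)'$, $\cC=\R^3\times\R_+$ and
\[
\dd v_i=\big(4-v_i+(-1)^i\eps\big)\dd t+A_i\dd\overline W,\qquad
\dd z=-z\dd t+\dd W^4 .
\]
Then $q=v_1+v_2$ and $\cK=\R^3\times\{0\}$. For
$\Lambda=\sum_i(v_i-\log v_i)+z^2$ we have
$L\Lambda\leqslant12-\sum_i(v_i+v_i^{-1})-2z^2$. So $Y$ is nonexplosive and
positive recurrent, and Assumption~\ref{ass:factor} holds.

\begin{prop}
In this market $\hth$ is wealth independent for every horizon $T$, and no bounded
smooth nonconstant function of $q(T)$ is hedgeable.
\end{prop}

\begin{proof}
On functions of $v$ we have $L_\xi=L^0_\xi+\eps P_\xi$, where $L^0_\xi$
corresponds to $\eps=0$ and
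$P_\xi=2\partial_1\partial_2+(\xi+1)(\partial_2-\partial_1)$. For $\eps=0$ the
model is affine \cite{DFS}. Its characteristic function of $N(\tau)$ is
$h=\exp(\psi_0+\psi_1v_1+\psi_2v_2)$, where the $\psi_j$ vanish at $\tau=0$ and
\[
\dot\psi_0=4(\psi_1+\psi_2),\qquad\dot\psi_1=\chi-\psi_1+\psi_1^2,\qquad
\dot\psi_2=\chi-(1+2\xi)\psi_2+3\psi_2^2 .
\]
We have $P_\xi h=\Pi h$ with $\Pi=2\psi_1\psi_2+(\xi+1)(\psi_2-\psi_1)$.
Differentiation gives
\[
\dot\Pi=(\psi_1+3\psi_2-\xi-1)\Pi,\qquad\Pi(0)=0 .
\]
So $\Pi=0$, and $e^{\xi N(t)}h(T-t,v(t))$ is a bounded martingale in the
perturbed model as well. It has no $W^4$ component. Thus $(S)$ holds, and
Theorem~\ref{thm:span} applies because $\cK$ is linear. Finally,
$\partial_zLf(q)=2\,\partial_z\eps\,\partial_q^2f$, and a bounded nonconstant
function on $(0,\infty)$ is not affine. Lemma~\ref{lem:local} gives the last
assertion.
\end{proof}

\section{Conclusion}
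\noindent
Under Assumptions~\ref{ass:factor} and~\ref{ass:analytic}, with at most two
factors or at most two active assets, the reduction of Li and Xu extends to
random coefficients only if the path of the Sharpe ratio can be hedged. With
three factors there is exactly one further mechanism, the wave form, and it gives
explicitly solvable markets with unhedgeable investment opportunities.

Three questions remain open. For $n\geqslant4$ and $\ell\geqslant3$ we have the
criterion \eqref{eq:test} but no normal forms. We have not listed all solutions
of \eqref{eq:W}. When $\cK$ is not a linear space, $(S)$ must be supplemented by
a sign condition on the replicating portfolios. We verified that condition in
Theorem~\ref{thm:example}, but have not characterized it in general.

\end{document}
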